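# A Short Proof of the Large-Population Self-Adaptation Response of Multi-Recombinant Evolution Strategies

Claude

*Autonomous unpublished manuscript*

Abstract—**The self-adaptation response of the $(\mu/\mu_I,\lambda)$-ES (Evolution Strategy) with log-normal sampling is considered for large populations, constant truncation ratio, and small learning parameter $\tau$. Omeradzic and Beyer obtained its asymptotic form by assuming a normally distributed quality gain. Under the same assumption, their formula is proved here by counting ranks, shifting a Gaussian variate, and applying Taylor's theorem. No order statistic densities or beta integrals are needed, and the error is shown to be $O(\tau^4+\tau^2/\lambda)$. As a supplement, the normality assumption is removed on the Rastrigin function for fixed mutation strength and bounded coordinates, with the dimension tending to infinity after the other two limits.**

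Index Terms—**Evolution Strategy, Self-Adaptation, Large Populations, Rastrigin Function**

## I. INTRODUCTION

In a self-adaptive Evolution Strategy ($\sigma$SA-ES), every offspring carries its own mutation strength and passes it on if it is selected. The expected relative change of the mutation strength in one generation is called the self-adaptation response (SAR) [1]. For the multi-recombinative ES with finite populations, the SAR was calculated by Meyer-Nieberg [2]. Multimodal problems call for large populations. This led Omeradzic and Beyer [3] to a large-population formula [3, (31)], which is the main analytic result of their study of the Rastrigin function.

The derivation in [3, App. A] starts from the density of the $m$-th best offspring. The sum over $m$ is converted into an incomplete beta integral using an identity from [1], and the resulting triple integral is reordered. Then, a limit theorem for beta integrals from [4] is combined with dominated convergence, and the remaining integral is expanded in $\tau$. No shorter derivation of the large-population formula is known to the present author.

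This paper replaces everything before the expansion by two elementary observations. First, an offspring is selected if it beats a threshold set by its competitors, and the required moments of the threshold's quantile level follow by counting. Second, weighting an offspring by its log-normal mutation strength amounts to multiplying the parental mutation strength by $\mathrm e^{\tau^2}$.

The tools themselves are known. Akimoto, Auger, and Hansen [5] analyzed the quality gain by keeping the offspring unsorted and attaching selection weights to them. The counting argument is the classical way of finding moments of uniform order statistics. The second observation is the size-bias property of the log-normal distribution [6, Sec. 15]. It is related to Lande's gradient formula for the selection response of a normally distributed trait [7]. The contribution here is their combination into a short proof for the SAR.

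The algorithm and the models are specified in Secs. II and III. The results are stated and discussed in Sec. IV, followed by an outlook in Sec. V. Appendix A contains the complete proof of the formula of [3]. Appendix B proves an additional statement without the normality assumption and is not needed for Appendix A.

## II. TEST FUNCTION AND EVOLUTION STRATEGY

For $A,\alpha>0$ and $\mathbf y\in\mathbb R^N$, the Rastrigin function reads

$$f(\mathbf y):=\sum_{j=1}^N f_1(y_j),\qquad f_1(u):=u^2+A(1-\cos(\alpha u)).\tag{1}$$

One generation of the $(\mu/\mu_I,\lambda)$-$\sigma$SA-ES is shown in Algorithm 1. The population sizes satisfy $1\le\mu<\lambda$, and $\vartheta:=\mu/\lambda$ is the truncation ratio. The parental state $(\mathbf y,\sigma)$ with $\sigma>0$ is regarded as given.

**Algorithm 1** One generation of the $(\mu/\mu_I,\lambda)$-$\sigma$SA-ES

1. For $l=1,\dots,\lambda$, draw independent $Z_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I)$.
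2. Set $\tilde\sigma_l=\sigma\mathrm e^{\tau Z_l}$, $\tilde{\mathbf y}_l=\mathbf y+\tilde\sigma_l\mathbf z_l$, and $Q_l=f(\tilde{\mathbf y}_l)-f(\mathbf y)$.
3. Select the $\mu$ offspring with the smallest quality gains $Q_l$.
4. Return the arithmetic means of the selected $\tilde{\mathbf y}_l$ and of the selected $\tilde\sigma_l$.

## III. DEFINITIONS

### A. Local Performance Measure

In terms of the unsorted offspring, the SAR is

$$\psi:=\mathrm E\left[\frac1\mu\sum_{l=1}^{\lambda}\mathrm e^{\tau Z_l}\,\mathbb 1\{l\text{ is selected}\}\right]-1.\tag{2}$$

Let $\phi$ and $\Phi$ denote the standard normal density and cumulative distribution function (CDF). The result will contain the asymptotic progress coefficients [4]

$$c_\vartheta:=\frac{\phi(\Phi^{-1}(\vartheta))}{\vartheta},\qquad e_\vartheta^{1,1}:=-\Phi^{-1}(\vartheta)\,c_\vartheta.\tag{3}$$

### B. Quality Gain Distribution

Let $F_t$ be the CDF of the quality gain at mutation strength $\sigma\mathrm e^t$. The pairs $(Z_l,Q_l)$ are independent and identically distributed, and given $Z_l$ the variate $Q_l$ has CDF $F_{\tau Z_l}$. The family $F_t$ therefore determines (2).

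The *normal model*, which is assumed in [3, (7), (A.12)], sets

$$F_t(q)=\Phi(x_t),\qquad x_t:=\frac{q-E_Q(\sigma\mathrm e^t)}{D_Q(\sigma\mathrm e^t)}.\tag{4}$$

Here $E_Q$ and $D_Q>0$ may be any four times continuously differentiable functions on $(0,\infty)$. This includes the mean and standard deviation of the quality gain on (1) as functions of the mutation strength [3, (8), (9)], as well as their aggregated versions [3, (14), (15)].

The *exact model* uses instead the true distribution $F_t(q)=\Pr[f(\mathbf y+\sigma\mathrm e^t\mathbf z)-f(\mathbf y)\le q]$ with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$.

## IV. SELF-ADAPTATION

### A. Self-Adaptation Response in the Normal Model

The result of [3] is $\psi\simeq\tau^2\Psi$ with

$$\Psi:=\frac12-c_\vartheta\,\sigma\frac{E_Q'(\sigma)}{D_Q(\sigma)}+e_\vartheta^{1,1}\,\sigma\frac{D_Q'(\sigma)}{D_Q(\sigma)}.\tag{5}$$

It is proved in Appendix A in the following quantitative form.

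**Theorem 1.** *Assume the normal model (4), and fix $\sigma>0$ and $\vartheta\in(0,1)$. There is a constant $C$, depending only on $\sigma$, $\vartheta$, $E_Q$, and $D_Q$, such that*

$$\left|\psi-\tau^2\Psi\right|\le C\left(\tau^4+\frac{\tau^2}{\lambda}\right)\tag{6}$$

*for all $0<\tau\le1$ and all population sizes with $\mu/\lambda=\vartheta$.*

In the derivation of [3], the limit $N\to\infty$ serves only to motivate (4). Accordingly, Theorem 1 holds for every $N$. Inserting the Rastrigin moments gives the position-dependent and the aggregated SAR [3, (32), (33)].

By (6), the limits $\tau\to0$ and $\lambda\to\infty$ may be taken at any relative speed. This point is not addressed in [3], where an $O(\tau^2)$ term is dropped inside powers of order $\lambda$ before $\lambda$ is sent to infinity.

The proof also explains the terms of (5). The constant $1/2$ comes from the known bias $\mathrm e^{\tau^2/2}$ of log-normal sampling, see, e.g., [8]. The remainder is $\partial_t\ln F_t(q)$ at $t=0$ and $F_0(q)=\vartheta$. It measures how the chance of passing a fixed selection threshold reacts to the mutation strength.

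### B. Self-Adaptation Response in the Exact Model

Assumption (4) is supported in [3] by experiments. The next result, proved in Appendix B, justifies the resulting formula for Algorithm 1 itself.

**Theorem 2.** *Assume the exact model on (1), and fix $A,\alpha,\sigma,K>0$ and a rational $\vartheta\in(0,1)$. For every $N$ and $\mathbf y$, the ratio $\psi/\tau^2$ has a limit $\Psi_{\mathrm{ex}}$ as $\tau\to0$ and $\lambda\to\infty$ with $\mu/\lambda=\vartheta$. If (5) is evaluated with the true mean and standard deviation of the quality gain, then*

$$\lim_{N\to\infty}\ \sup_{\mathbf y\in[-K,K]^N}\frac{|\Psi_{\mathrm{ex}}-\Psi|}{1+|\Psi|}=0.\tag{7}$$

The error in (7) is measured relative to $1+|\Psi|$ because $\Psi$ can be of order $\sqrt N$.

## V. CONCLUSION AND OUTLOOK

Within the normal model, the large-population SAR follows from an exact identity for a single offspring and a Taylor expansion. The population size enters the estimate through one variance, which is found by counting.

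The constant in (6) may depend on $N$ through $E_Q$ and $D_Q$, and Theorem 2 takes $N\to\infty$ last. Neither theorem therefore covers the simultaneous scaling $\tau\propto1/\sqrt N$. The recommendation for $\tau$ in [3] rests on further modeling approximations and has not been examined here. Since identity (A.3) below is exact for every $\tau$, it is a possible starting point for studying this regime.

## APPENDIX A
## SELF-ADAPTATION RESPONSE: PROOF OF THEOREM 1

Dots denote derivatives with respect to $t$. All $O$-constants are independent of $q$, $t$, $\tau$, and $\lambda$. With $Z\sim\mathcal N(0,1)$, define

$$G(q):=\mathrm E[F_{\tau Z}(q)],\qquad G^+(q):=\mathrm E[F_{\tau Z+\tau^2}(q)].\tag{A.1}$$

Each $Q_l$ has the continuous CDF $G$, so ties have probability zero. Let $T$ be the $\mu$-th smallest of $Q_2,\dots,Q_\lambda$. Then $T$ is independent of offspring 1, which is selected if and only if $Q_1<T$.

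**Step 1: Counting.** By symmetry, $\mathrm E[G(T)]=\Pr[Q_1<T]=\mu/\lambda$. Now add an independent copy $Q_0$. Both $Q_0$ and $Q_1$ lie below $T$ if and only if both are among the $\mu+1$ smallest of $Q_0,\dots,Q_\lambda$. Hence $\mathrm E[G(T)^2]=\frac{(\mu+1)\mu}{(\lambda+1)\lambda}$, which gives

$$\mathrm E[G(T)]=\vartheta,\qquad \mathrm{Var}[G(T)]=\frac{\vartheta(1-\vartheta)}{\lambda+1}.\tag{A.2}$$

**Step 2: Shifting.** The $\lambda$ summands in (2) have the same expected value. Using $\mathrm e^{\tau z}\phi(z)=\mathrm e^{\tau^2/2}\phi(z-\tau)$, one obtains the exact identity

$$\vartheta(1+\psi)=\mathrm E\left[\mathrm e^{\tau Z_1}\mathbb 1\{Q_1<T\}\right]=\mathrm E\left[\mathrm e^{\tau Z_1}F_{\tau Z_1}(T)\right]=\mathrm e^{\tau^2/2}\,\mathrm E[G^+(T)].\tag{A.3}$$

**Step 3: Expanding.** With $s=\sigma\mathrm e^t$, differentiating $x_t$ in (4) gives

$$\dot x_t=-(a_t+b_tx_t),\qquad a_t:=\frac{sE_Q'(s)}{D_Q(s)},\quad b_t:=\frac{sD_Q'(s)}{D_Q(s)}.\tag{A.4}$$

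Each of the first four $t$-derivatives of $F_t(q)$ is therefore $\phi(x_t)$ times a polynomial in $x_t$, whose coefficients are continuous functions of $t$ alone. These derivatives are thus bounded for $|t|\le1$, uniformly in $q$. It follows that

$$F_t=F_0+t\dot F_0+\tfrac12t^2\ddot F_0+\tfrac16t^3\dddot F_0+O(t^4)\qquad\text{for all }t\in\mathbb R.$$

For $|t|\le1$ this is Taylor's theorem, and for $|t|>1$ it holds because $F_t$ and the coefficients are bounded.

The variates $\tau Z$ and $\tau Z+\tau^2$ have means $0$ and $\tau^2$. Both have second moment $\tau^2+O(\tau^4)$ and third and fourth moments $O(\tau^4)$. Substituting them for $t$ and taking expected values yields

$$G=F_0+O(\tau^2),\qquad G^+=G+\tau^2\dot F_0+O(\tau^4).\tag{A.5}$$

By (A.4) one has $\dot F_0(q)=h(F_0(q))$, where

$$h(u):=-\phi(\Phi^{-1}(u))\left(a_0+b_0\Phi^{-1}(u)\right).\tag{A.6}$$

Set $V:=F_0(T)$. Inserting (A.5) and $\mathrm E[G(T)]=\vartheta$ into (A.3) gives

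$$1+\psi=\mathrm e^{\tau^2/2}\left(1+\tau^2\,\frac{\mathrm E[h(V)]}{\vartheta}+O(\tau^4)\right).\tag{A.7}$$

Since $V=G(T)+O(\tau^2)$, Eq. (A.2) implies

$$\mathrm E[V-\vartheta]=O(\tau^2),\qquad \mathrm E[(V-\vartheta)^2]=O(\tau^4+1/\lambda).\tag{A.8}$$

The function $h$ is smooth and bounded on $(0,1)$, so $h(u)=h(\vartheta)+h'(\vartheta)(u-\vartheta)+O((u-\vartheta)^2)$ on the whole interval. Hence $\mathrm E[h(V)]=h(\vartheta)+O(\tau^2+1/\lambda)$, and (A.7) becomes

$$\psi=\tau^2\left(\frac12+\frac{h(\vartheta)}{\vartheta}\right)+O\left(\tau^4+\frac{\tau^2}{\lambda}\right).$$

By (3) and (A.6), the factor of $\tau^2$ equals $\frac12-c_\vartheta a_0+e_\vartheta^{1,1}b_0=\Psi$. ∎

## APPENDIX B
## SUPPLEMENTARY MATERIAL: PROOF OF THEOREM 2

### A. The Limit at Fixed Dimension

The function $f$ is analytic and nonconstant, so its level sets have measure zero. Thus $F_t$ is continuous in the exact model, and Steps 1 and 2 apply unchanged.

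Write $Q(\mathbf z):=f(\mathbf y+\sigma\mathbf z)-f(\mathbf y)$. Then

$$F_t(q)=(2\pi)^{-N/2}\int_{\{Q(\mathbf z)\le q\}}\exp\left(-Nt-\tfrac12\mathrm e^{-2t}\|\mathbf z\|^2\right)\mathrm d\mathbf z.$$

For $|t|\le1$, the first four $t$-derivatives of the integrand have an integrable majorant on $\mathbb R^N$. The corresponding derivatives of $F_t(q)$ are therefore bounded uniformly in $q$, and (A.5) holds.

The events $\{Q\le q\}$ and $\{F_0(Q)\le F_0(q)\}$ agree almost surely. Differentiation at $t=0$ thus gives $\dot F_0(q)=h_{\mathrm{ex}}(F_0(q))$ with

$$h_{\mathrm{ex}}(u):=\mathrm E\left[(\|\mathbf z\|^2-N)\,\mathbb 1\{F_0(Q(\mathbf z))\le u\}\right].$$

This function is bounded, and it is continuous because $F_0(Q)$ is uniformly distributed. Equation (A.7) holds with $h_{\mathrm{ex}}$ in place of $h$, and $V\to\vartheta$ in probability by (A.8). Hence the limit exists and equals

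$$\Psi_{\mathrm{ex}}=\frac12+\frac{\dot F_0(q_\vartheta)}{\vartheta},\qquad\text{where }F_0(q_\vartheta)=\vartheta.\tag{B.1}$$

It remains to show that the central limit theorem may be differentiated with respect to $t$. The argument follows the Fourier proof of the local limit theorem [9, Sec. XV.5]. From here on, $|t|\le1$, $s=\sigma\mathrm e^t$, and an arbitrary sequence of positions $\mathbf y\in[-K,K]^N$ with $N\to\infty$ is fixed. Constants $c,C,\delta>0$ depend only on $A,\alpha,\sigma,K$.

### B. A Bound for One Component

Let $\kappa(\xi):=\mathrm E[\mathrm e^{\mathrm i\xi f_1(y+sZ)}]$ with $|y|\le K$. It is shown that for some $\delta>0$,

$$|\kappa(\xi)|\le(1+\xi^2)^{-\delta}\qquad\text{for all }\xi\in\mathbb R.\tag{B.2}$$

The pair $(y,s)$ ranges over a compact set, on which $f_1(y+sZ)$ has bounded moments and a variance bounded away from zero. Hence $|\kappa(\xi)|\le1-c\xi^2$ near $\xi=0$. On any compact set of nonzero $\xi$ one has $\sup|\kappa|<1$, because $\kappa$ is jointly continuous in $(\xi,y,s)$ and the distribution has no atoms.

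For large $|\xi|$, van der Corput's lemma [10, Ch. VIII, Sec. 1.2] is used. It states that for smooth functions $g$ and $\rho$ on a compact interval $I$, with $g$ real and $|g^{(k)}|\ge\gamma>0$ for some $k\ge2$,

$$\left|\int_I\mathrm e^{\mathrm i\xi g(u)}\rho(u)\,\mathrm du\right|\le C_k\,|\gamma\xi|^{-1/k}\left(\max_I|\rho|+\int_I|\rho'(u)|\,\mathrm du\right).$$

Take $g=f_1$, and let $\rho$ be the density of $y+sZ$. On each interval $|\alpha u-m\pi/2|\le\pi/4$, $m\in\mathbb Z$, one has $|f_1'''|\ge A\alpha^3/\sqrt2$ if $m$ is odd and $|f_1^{(4)}|\ge A\alpha^4/\sqrt2$ if $m$ is even. The factors in parentheses have a uniformly bounded sum over $m$. Thus $|\kappa(\xi)|\le C|\xi|^{-1/4}$ for $|\xi|\ge1$. The three ranges together give (B.2) for sufficiently small $\delta$.

### C. The Limit of Large Dimension

The variance $D_Q^2(s)$ is a sum of $N$ values of one smooth positive function of $(y_j,s)$. Hence $cN\le D_Q^2(s)\le CN$ and $|b_t|\le C$. The standardized quality gain is the sum of the independent variates

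$$X_j:=\frac{f_1(y_j+sz_j)-\mathrm E[f_1(y_j+sz_j)]}{D_Q(s)},\qquad |X_j|+|\dot X_j|\le\frac{C(1+z_j^2)}{\sqrt N}.$$

Differentiating $\mathrm E[X_j]=0$ and $\sum_j\mathrm E[X_j^2]=1$ gives

$$\mathrm E[\dot X_j]=0,\qquad\sum_j\mathrm E[X_j\dot X_j]=0.\tag{B.3}$$

The characteristic functions $\chi_j(\xi):=\mathrm E[\mathrm e^{\mathrm i\xi X_j}]$ therefore satisfy

$$\begin{aligned}\chi_j&=1-\tfrac12\xi^2\,\mathrm E[X_j^2]+O(|\xi|^3N^{-3/2}),\\ \dot\chi_j&=\mathrm i\xi\,\mathrm E\left[\dot X_j(\mathrm e^{\mathrm i\xi X_j}-1)\right]=-\xi^2\,\mathrm E[X_j\dot X_j]+O(|\xi|^3N^{-3/2}).\end{aligned}\tag{B.4}$$

The middle expression in the second line also shows $|\dot\chi_j|\le C\xi^2/N$.

Let $\chi:=\prod_j\chi_j$, so that $\dot\chi=\sum_j\dot\chi_j\prod_{k\ne j}\chi_k$. For fixed $\xi$, both $\chi$ and $\prod_{k\ne j}\chi_k$ tend to $\mathrm e^{-\xi^2/2}$ by (B.4), uniformly in $j$. Moreover, $\sum_j|\dot\chi_j|\le C\xi^2$, and $\sum_j\dot\chi_j\to0$ by (B.3) and (B.4). Consequently,

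$$\chi(\xi)\to\mathrm e^{-\xi^2/2},\qquad\dot\chi(\xi)\to0.\tag{B.5}$$

For $\delta(N-1)\ge2$, bound (B.2) and Bernoulli's inequality give

$$\prod_{k\ne j}|\chi_k|\le\left(1+\xi^2/D_Q^2(s)\right)^{-\delta(N-1)}\le(1+c\xi^2)^{-2}.$$

Thus $|\chi|$ and $|\dot\chi/\xi|$ have the integrable majorant $C(1+|\xi|)(1+c\xi^2)^{-2}$.

By the inversion formula [11], the continuous CDF $H_t$ of $\sum_jX_j$ is

$$H_t(x)=\frac12-\frac1\pi\int_0^\infty\mathrm{Im}\left[\mathrm e^{-\mathrm i\xi x}\chi(\xi)\right]\frac{\mathrm d\xi}{\xi}.$$

The majorant permits differentiation under the integral in $x$ and $t$, and both derivatives are continuous. Dominated convergence and (B.5) then give $H_0'\to\phi$ and $\dot H_0\to0$, uniformly in $x$. Furthermore, $H_0\to\Phi$ by (B.5), so any solution $x^*$ of $H_0(x^*)=\vartheta$ tends to $\Phi^{-1}(\vartheta)$.

Finally, $F_t(q)=H_t(x_t)$ with $x_t$ as in (4). The chain rule, (A.4), and $|b_0|\le C$ yield

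$$\dot F_0(q_\vartheta)=-H_0'(x^*)(a_0+b_0x^*)+\dot H_0(x^*)=h(\vartheta)+o(1+|a_0|).$$

By (B.1), this means $\Psi_{\mathrm{ex}}-\Psi=o(1+|a_0|)$. Since $c_\vartheta>0$ and $b_0$ is bounded, (5) gives $1+|a_0|=O(1+|\Psi|)$. The sequence of positions was arbitrary, which proves (7). ∎
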